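# How far does strong localization reach? Lower bounds for multivariate spline models in least-squares regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saumard's sup-norm bound for least-squares estimators, and the justification of the slope heuristics built on it, require strongly localized orthonormal bases whose constants do not grow with the dimension $D$ of the model. It has been suggested that the classical localized models all have such bases. We show that multivariate splines do not.

We consider tensor-product splines on $[0,1]^d$ of fixed positive degree, with simple equispaced knots, under a product design density bounded from above and from below. Up to constant factors, the best strong localization constant is bounded if $d=1$, lies between $(\ln D)^{1/4}$ and $\ln D$ if $d=2$, and lies between two positive powers of $D$ if $d\ge3$. The lower bounds hold for every orthonormal basis, whatever the shape of its supports. When $d=2$ and overlaps are counted on rectangles containing the supports, the exact order is $\ln D$. The upper bounds come from a construction that also covers univariate compactly supported wavelet models under any design density bounded from above and from below.

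**Keywords:** least-squares estimators, sup-norm, strongly localized basis, splines, lower bounds, slope heuristics.

## 1 Introduction

The slope heuristics of Birgé and Massart [4] and Arlot and Massart [1] calibrates a penalty by comparing the true and empirical excess risks on each model. In heteroscedastic regression with random design, Saumard [17] obtains this comparison from the convergence of the least-squares estimator in sup-norm, at the rate $\sqrt{D\ln n/n}$. His structural assumption is the existence of a *strongly localized* orthonormal basis. It adds to the localized bases of Birgé and Massart [3] a bound on the number of intersections between supports. Navarro and Saumard [12] use the same notion to study $V$-fold procedures.

The reach of these results depends on which models have such a basis. The examples in [17] and [12] are histograms, discontinuous piecewise polynomials, Haar expansions, and compactly supported wavelets under the uniform design. Both papers suggest that the stronger assumption excludes none of the usual localized models. Splines are the natural test: they have a stable basis with bounded overlaps, but that basis is not orthogonal.

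We prove that, for splines with simple equispaced knots and a product design density bounded from above and from below, strong localization with uniform constants holds if and only if there is a single variable. The constants grow polylogarithmically with two variables and polynomially with three or more. In every dimension, these models are localized in the sense of [3] with a bounded constant.

The obstruction concerns the assumption rather than the estimator. Optimal sup-norm rates for spline estimators are known from Huang [9], Belloni et al. [2] and Chen and Christensen [5]; see Peng [13] for a recent approach to other sieves. To our knowledge, no lower bound on the strong localization constants of a spline model was available.

Orthogonal splines with small supports have also been studied in approximation theory. Donovan, Geronimo and Hardin [7] obtain compactly supported orthonormal bases by enlarging the space, whereas here the model is prescribed. The closest construction is the splinet of Liu, Nassar and Podgórski [10], an orthonormal basis of a given univariate spline space with dyadic supports. Strong localization also asks that elements with large supports have small sup-norms. We obtain this by combining dyadic elimination, that is, cyclic reduction [8], with a dilation of Naimark type into Haar functions. For orthonormal bases whose supports all have bounded size, see the work of Sathe, Harper and Roy [16] on lattice projectors.

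Our lower bounds start from the fact that an orthonormal basis factorizes the inverse of a Gram matrix. Counting the terms of a factorization through ranks of submatrices, and then summing over scales, is an idea from the study of superconcentrators and circuits of depth two (Pippenger [14], Pudlák [15]). It is not sufficient here, because long and thin supports satisfy such counts at little cost. The main step shows that the intersection condition rules these supports out, apart from a small exceptional set, even when they are disconnected.

Section 2 recalls the framework and Section 3 formulates the problem. The results are stated in Section 4 and their consequences for model selection in Section 5. Section 6 contains the proofs.

## 2 Regression framework

We observe $n$ independent copies of $(X,Y)$, where $Y=s_*(X)+\sigma(X)\varepsilon$ and $\varepsilon$ is conditionally centered with unit variance. Let $P^X$ be the law of $X$ and let $M\subset L_2(P^X)$ be a linear model of dimension $D$. We write $s_M$ for the orthogonal projection of $s_*$ onto $M$ and $s_n$ for a least-squares estimator on $M$. The support of a function is the set where it does not vanish.

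An orthonormal basis $(\varphi_k)_{k=1}^D$ of $M$ is *localized* with constant $r$ if $\sum_k|\varphi_k|\le r\sqrt D$. Following [17], it is *strongly localized* with constants $(r,A_c)$ if the next condition holds.

**(Aslb)** There are a partition $\Pi_1,\dots,\Pi_p$ of $\{1,\dots,D\}$ and numbers $0<A_1\le\dots\le A_p$ such that

$$\sum_{i=1}^p\sqrt{A_i}\le r\sqrt D, \tag{1}$$

$$\Big\|\sum_k\beta_k\varphi_k\Big\|_\infty\le r\sum_{i=1}^p\sqrt{A_i}\,\max_{k\in\Pi_i}|\beta_k|\qquad\text{for all }\beta\in\mathbb R^D, \tag{2}$$

and, for all $i,j$ and $k\in\Pi_i$,

$$\operatorname{Card}\{l\in\Pi_j:\operatorname{Support}(\varphi_k)\cap\operatorname{Support}(\varphi_l)\ne\emptyset\}\le A_c\,(A_j/A_i\vee1). \tag{3}$$

By choosing signs for the $\beta_k$, one sees that (2) is equivalent to

$$\Big\|\sum_{k\in\Pi_i}|\varphi_k|\Big\|_\infty\le r\sqrt{A_i}\qquad\text{for all }i. \tag{4}$$

Theorem 1 of [17] is as follows. Assume (**Aslb**), $|Y-s_M(X)|\le A$ almost surely, and $\max\{D,p^2A_p\}\le A_+n/(\ln n)^2$. Then, for $\alpha>0$ and $n\ge n_0(A_+,A_c,r,\alpha)$,

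$$\mathbb P\Big(\|s_n-s_M\|_\infty\ge C_{A,r,\alpha}\sqrt{D\ln n/n}\Big)\le n^{-\alpha}. \tag{5}$$

## 3 The problem of strong localization

Any bounded orthonormal basis satisfies (**Aslb**) with some constants, so the question is how small they can be. We define

$$\Lambda(M)=\inf\ r^2\sqrt{A_c},$$

the infimum being over all orthonormal bases of $M$ and all choices in (**Aslb**). One always has $r\ge1$ and $A_c\ge1$ (see Section 6.1). Hence a family of models satisfies (**Aslb**) with uniform constants exactly when $\Lambda$ is bounded on it.

For models on $[0,1]^d$, we define $\Lambda_\square(M)\ge\Lambda(M)$ in the same way, except that (3) is required of axis-parallel boxes containing the supports.

We study these quantities in the following setting.

**(Aspl)** Let $\nu\ge1$, $d\ge1$ and $N\ge2\nu$. The model $M$ is the $d$-fold tensor product of the $N$-dimensional space of splines on $[0,1]$ of degree $\nu$ and class $C^{\nu-1}$, with equispaced knots. Thus $D=N^d$. The law $P^X$ is a product of $d$ laws with densities between $c_{\min}>0$ and $c_{\max}<\infty$.

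Let $b_1,\dots,b_N$ be the usual B-splines multiplied by $\sqrt N$. Put $[N]=\{1,\dots,N\}$ and $\Gamma=[N]^d$, and let $b_z=b_{z_1}\otimes\dots\otimes b_{z_d}$ for $z\in\Gamma$. We use three classical facts [6, Chapter 5].

- The $b_x$ are nonnegative, and the supports of $b_x$ and $b_{x'}$ overlap exactly when $|x-x'|\le\nu$.
- They form a Riesz basis for Lebesgue measure, with constants depending only on $\nu$.
- Those that do not vanish on a given knot interval are linearly independent on it.

Given an orthonormal basis of $M$, write

$$\varphi_k=\sum_{z\in\Gamma}\omega_k(z)b_z,\qquad S_k=\{z\in\Gamma:\omega_k(z)\ne0\}.$$

If $z\in S_k$, then $\varphi_k$ is a nonzero polynomial on each knot cell in the support of $b_z$. So when $S_k$ meets $S_l$, the supports of $\varphi_k$ and $\varphi_l$ share a set of positive measure. In particular, (3) passes to the sets $S_k$. If $G$ is the Gram matrix of $(b_z)$ in $L_2(P^X)$, orthonormality gives

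$$G^{-1}=\sum_{k=1}^D\omega_k\omega_k^{\top}. \tag{6}$$

The problem is thus to decide how sparse a factorization (6) can be. Tensor products of univariate multiscale bases do not settle it, since a long horizontal support crosses many long vertical supports of the same area.

## 4 Results

### 4.1 Lower bounds

**Theorem 1** *Assume (**Aspl**) with $d\ge2$. There is $c>0$, depending only on $d$, $\nu$ and $c_{\max}$, such that:*

*(i) $\Lambda(M)\ge c\,(\ln D)^{1/4}$;*

*(ii) if $d\ge3$, then $\Lambda(M)\ge c\,D^{1/(50d)}$;*

*(iii) if $d=2$, then $\Lambda_\square(M)\ge c\ln D$.*

Parts (i) and (ii) assume nothing about the number $p$ of classes or the geometry of the supports. They apply already to continuous multilinear splines under the uniform design.

The product form of the design is not essential. Let $f$ be any density on $[0,1]^d$ bounded from above and from below. For all $t\in[0,1]$ outside a countable set, Theorem 1 holds for every $N$ under the density $1-t+tf$, with $c$ depending only on $d$, $\nu$ and $\sup f$. This is shown at the end of Section 6.2.

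### 4.2 A structural theorem in one variable

In one variable, no spline structure is needed. Consider the following condition, on an arbitrary probability space.

**(Aloc)** There are an integer $\nu\ge1$, a number $\gamma\ge1$ and a basis $b_1,\dots,b_D$ of $M$, with $D\ge2\nu$, such that:

- $b_x$ and $b_{x'}$ have disjoint supports when $|x-x'|>\nu$;
- $\|b_x\|_\infty\le\gamma\sqrt D$ for all $x$;
- the eigenvalues of the Gram matrix lie in $[\gamma^{-1},\gamma]$.

**Theorem 2** *Under (**Aloc**), the model $M$ has an orthonormal basis satisfying (**Aslb**), with $p\le\log_2D$, $A_p=D$, and constants $r,A_c$ depending only on $\nu$ and $\gamma$.*

The same construction gives upper bounds in several variables.

**Theorem 3** *Assume (**Aspl**). There is $C$, depending only on $d,\nu,c_{\min},c_{\max}$, such that $M$ has a localized orthonormal basis with constant $C$, and*

$$\Lambda_\square(M)\le\begin{cases}C&\text{if }d=1,\\ C\ln D&\text{if }d=2,\\ C\,D^{1/2-1/d}&\text{if }d\ge3.\end{cases}$$

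### 4.3 Examples and corollaries

Theorems 1 and 3 determine the type of growth in each dimension.

**Corollary 4** *Assume (**Aspl**), with $d,\nu,c_{\min},c_{\max}$ fixed and $N\to\infty$.*

- *If $d=1$, then $\Lambda(M)\asymp1$.*
- *If $d=2$, then $\ln\Lambda(M)\asymp\ln\ln D$ and $\Lambda_\square(M)\asymp\ln D$.*
- *If $d\ge3$, then $\ln\Lambda(M)\asymp\ln D$.*

We do not determine the exact power of $\ln D$ for $\Lambda$ when $d=2$, nor the exact power of $D$ when $d\ge3$.

Let now $P^X$ have a density on $[0,1]$ bounded from above and from below. Then (**Aloc**) holds with uniform constants for B-splines of fixed degree on quasi-uniform knots. It also holds for the multiresolution spaces of a bounded, compactly supported orthonormal father wavelet, periodized on $[0,1]$: list the translates in the order $1,D,2,D-1,\dots$ Theorem 2 therefore removes the restriction to the uniform design in the wavelet example of [12], provided the basis is adapted to $P^X$. The basis serves only in the analysis, so $P^X$ need not be known.

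**Corollary 5** *Assume (**Aloc**), $|Y-s_M(X)|\le A$ almost surely, and $D(\log_2D)^2\le A_+n/(\ln n)^2$. Then (5) holds for every $\alpha>0$ and $n\ge n_0(A_+,\nu,\gamma,\alpha)$, with a constant depending only on $A,\nu,\gamma,\alpha$.*

## 5 Application to model selection and the slope heuristics

Theorems 10 and 11 of [17] assume that (**Aslb**) holds with the same constants for all models of the collections $\mathcal M_n$, $n\ge1$. This assumption is called (**Auslb**) there. Theorems 1 and 2 give the following.

**Corollary 6** *If all models in $\bigcup_n\mathcal M_n$ satisfy (**Aloc**) with the same $\nu$ and $\gamma$, then (**Auslb**) holds. If $\bigcup_n\mathcal M_n$ contains models of unbounded dimension satisfying (**Aspl**), with fixed $\nu$, $c_{\max}$ and $d\ge2$, then (**Auslb**) fails for every choice of bases.*

In [12], condition (2) is replaced by $\|\varphi_k\|_\infty\le r\sqrt{A_i}$ for $k\in\Pi_i$. Together with (3), this implies (4) with $A_cr$ in place of $r$. The negative part of Corollary 6 thus applies to that definition as well. To cover multivariate splines, these optimality theorems need a weaker hypothesis; no better choice of basis will do.

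## 6 Proofs

The letters $c,C$ denote positive constants that depend only on the parameters allowed in the theorem being proved. They may change from line to line.

### 6.1 Three preliminary lemmas

Assume (**Aspl**) and fix a basis satisfying (**Aslb**). Set

$$R=r^2,\qquad a=A_c,\qquad L_i=r^{-1}\sqrt{D/A_i}.$$

From (1) and (4), the last inequality following by integration,

$$\sum_iL_i^{-1}\le R,\qquad\sum_{k\in\Pi_i}\varphi_k^2\le DL_i^{-2}\ \text{ a.e.},\qquad|\Pi_i|\le DL_i^{-2}. \tag{7}$$

From (3), for $k\in\Pi_i$,

$$|\{l\in\Pi_j:S_l\cap S_k\ne\emptyset\}|\le a\,(L_i^2/L_j^2\vee1). \tag{8}$$

In particular $a\ge1$ and $L_i\ge1/R$. Also $1\le\sum_iL_i^{-2}\le R^2$, so $R\ge1$. The nondecreasing function $\Psi(\theta)=\sum_i\min(1,\theta^2/L_i^2)$ satisfies

$$\int_0^\infty\Psi(\theta)\,\theta^{-2}\,d\theta=2\sum_iL_i^{-1}\le2R. \tag{9}$$

The first two lemmas hold for every $d\ge1$ and in every coordinate direction. We state them for the first direction and write $z=(x,y)$, with $x\in[N]$ and $y\in[N]^{d-1}$. Intervals are intervals of integers. For $J=(x_0,x_1]\subset[N]$, let

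$$\partial J=[N]\cap\{x_0+t,\ x_1+t:\ -\nu<t\le\nu\}.$$

**Lemma 7** *Let $(J_u)$ be disjoint intervals of $[N]$. Let $E\subset\bigcup_uJ_u\times[N]^{d-1}$ have at most one point in each set $J_u\times\{y\}$. Let $B$ be the union of the sets $\partial J_u\times\{y\}$ such that $J_u\times\{y\}$ meets $E$. Then the submatrix $(G^{-1})_{E,B}$ has rank $|E|$. Consequently, at least $|E|$ indices $k$ are such that $S_k$ meets both $E$ and $B$.*

**Proof.** We have $G=T\otimes G'$, where $T$ is a univariate Gram matrix and $G'$ is positive definite. Consider the equations $(T\phi)(x)=0$ for $\nu<x\le N-\nu$. Since $T(x,x\pm\nu)>0$, any $2\nu$ consecutive values of $\phi$ extend to a solution. So no coordinate vanishes identically on the space of solutions, and some solution $\phi$ has no zero coordinate.

The vector $T(\phi\mathbf 1_{J_u})$ is supported in $\partial J_u$. For each pair $(u,y)$ such that $J_u\times\{y\}$ meets $E$, put

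$$g_{u,y}=(\phi\mathbf 1_{J_u})\otimes(G'^{-1}\delta_y).$$

Then $Gg_{u,y}$ is supported in $B$. Hence the restriction of $g_{u,y}$ to $E$ belongs to the range of $(G^{-1})_{E,B}$.

These restrictions form a square matrix, block diagonal with respect to $u$. Each block is a principal submatrix of $G'^{-1}$ whose rows are multiplied by values of $\phi$, so it is invertible. This proves the first claim. The second follows from (6). ■

We next make $B$ random while keeping it away from a given set $Z\subset\Gamma$. Let $\epsilon_0=1/(56\nu^2)$. Define $Z^*$ as the set of $z\in\Gamma$ such that, for some integer $\rho\ge0$, some axis-parallel window of $2\rho+1$ consecutive lattice points centered at $z$ contains more than $\epsilon_0(2\rho+1)$ points of $Z$. Then $Z\subset Z^*$. A finite family of intervals has a subfamily with the same union that covers no point more than twice. Applying this on each line gives

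$$|Z^*|\le C_1|Z|,\qquad C_1=2d/\epsilon_0. \tag{10}$$

An *$\ell$-segment* in the first direction is a set $(u\ell,(u+1)\ell]\times\{y\}$ with $u\in\mathbb Z$. For $S\subset\Gamma$, let $\pi(S)$ be the largest number of distinct values taken on $S$ by one coordinate.

**Lemma 8** *Let $Z\subset\Gamma$ and $\pi_k=\pi(S_k\setminus Z)$, and let $\ell\ge1$ be an integer.*

*(a) Suppose that the points of $E\subset\Gamma\setminus Z^*$ lie in distinct $\ell$-segments and have first coordinate in $(2\ell,N-2\ell]$. Then*

$$|E|\le6\sum_{k:\,S_k\cap E\ne\emptyset}\min(1,4\nu\pi_k/\ell). \tag{11}$$

*(b) If $|Z^*|\le D/4$ and $\ell\le N/16$, then*

$$D\le48\nu\sum_k\min(\ell,\pi_k^2/\ell). \tag{12}$$

**Proof.** (a) Keep a subset $E'\subset E$, with $|E'|\ge|E|/3$, whose segment indices $u$ are congruent modulo 3. Let $\tau$ be uniform on $\{0,\dots,\ell-1\}$. For the indices $u$ occurring in $E'$, the intervals

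$$J_u=(u\ell-\tau,(u+1)\ell+\tau]$$

are disjoint and contained in $[N]$.

Fix $(x,y)\in E'$, with index $u$. As $\tau$ varies, each of the $4\nu$ expressions defining $\partial J_u$ takes $\ell$ distinct values, all within distance $2\ell+\nu$ of $x$. The window of this radius has at most $7\nu\ell$ points. Since $(x,y)\notin Z^*$, the probability that $\partial J_u\times\{y\}$ meets $Z$ is at most $4\nu\cdot7\nu\epsilon_0=1/2$.

Discard the points for which this happens and call the remaining set $E_\tau$. Then $\mathbb E|E_\tau|\ge|E|/6$. The set $B_\tau$ attached to $E_\tau$ in Lemma 7 avoids $Z$. So if $S_k$ meets $B_\tau$, some first coordinate of $S_k\setminus Z$ is congruent to $\pm\tau+t$ modulo $\ell$, with $-\nu<t\le\nu$. This has probability at most $4\nu\pi_k/\ell$. Taking expectations in Lemma 7 gives (11).

(b) At least $D/2$ points lie outside $Z^*$ and have first coordinate in $(2\ell,N-2\ell]$. Split them into $\ell$ sets according to this coordinate modulo $\ell$. Part (a) applies to each set, and $S_k$ meets at most $\min(\ell,\pi_k)$ of them. Adding the inequalities gives (12). ■

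We come to the main step. Let $d\ge2$. For $S\subset\Gamma$, let $\lambda(S)$ be the largest number of parallel coordinate lines that meet $S$. Points with distinct first coordinates lie on distinct lines in the second direction, and similarly for the other coordinates. Hence $\pi(S)\le\min(\lambda(S),N)$.

For $q>0$, call $Z\subset\Gamma$ *$q$-admissible* if $\lambda(S_k\setminus Z)\le qL_i$ whenever $k\in\Pi_i$ and $qL_i<N$. For such a set,

$$\pi(S_k\setminus Z)\le qL_i\qquad\text{for all }i\text{ and all }k\in\Pi_i. \tag{13}$$

Let $\zeta(q)$ be the minimum of $|Z|/D$ over $q$-admissible sets.

**Lemma 9** *If $d\ge2$, then $\zeta(q)\le Ca^2R^3/q$ for all $q>0$.*

The idea is to use the supports that meet too many lines as the set $E$ of Lemma 8. By (8) they meet few other supports, so there cannot be many of them.

**Proof.** Since $\zeta\le1$, we may assume $q\ge R$. Put $K=2C_1$ and let $Z'$ be a smallest $Kq$-admissible set. We enlarge it into a $q$-admissible set.

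Let $\mathcal L$ be the set of $L\in2^{\mathbb Z}$ with $1/(2R)<L<N/q$. Every $i$ with $qL_i<N$ satisfies $L\le L_i<2L$ for some $L\in\mathcal L$. For $L\in\mathcal L$, put

$$\ell_L=\lceil192\,\nu KaRL\rceil\le CaRL.$$

Note that $\lceil qL\rceil\le2qL$, because $qL>1/2$. Let $H$ be the set of points having a coordinate outside $(2\ell_L,N-2\ell_L]$ for some $L\in\mathcal L$. Then $|H|\le CaRD/q$.

*Step 1: selection.* Fix a direction and $L\in\mathcal L$, and start with no marked segment. Suppose that, for some $k\in\Pi_i$ with $L\le L_i<2L$, the part of $S_k$ outside $(Z')^*$, $H$ and the marked segments meets more than $qL$ lines in this direction. Choose $\lceil qL\rceil$ points of that part on distinct lines, and mark their $\ell_L$-segments. Repeat until no such $k$ remains.

Let $\kappa_L$ be the number of rounds and $E$ the set of chosen points. These points lie in distinct $\ell_L$-segments, and $|E|\ge\kappa_LqL$.

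*Step 2: the number of rounds.* Suppose $\kappa_L\ge1$ and put $\theta_L=\sqrt{D/(a\kappa_L)}$. The set $E$ is covered by $\kappa_L$ sets $S_k$ from classes with $L_i<2L$. By (7) and (8), the number of $l\in\Pi_j$ such that $S_l$ meets $E$ is at most

$$\min(DL_j^{-2},a\kappa_L)+4a\kappa_LL^2/L_j^2.$$

Apply (11) with $Z'$. Bound the minimum in (11) by $1$ against the first term. Against the second, bound it by $4\nu KqL_j/\ell_L$, using (13). This gives

$$\kappa_LqL\le6a\kappa_L\Psi(\theta_L)+\frac{96\,\nu Ka\kappa_LqL^2R}{\ell_L}\le6a\kappa_L\Psi(\theta_L)+\frac{\kappa_LqL}2.$$

Hence $L\le12a\Psi(\theta_L)/q$.

*Step 3: summation over scales.* The direction is still fixed, and sums run over the $L$ with $\kappa_L\ge1$. A finite sum of distinct powers of two is at most twice its largest term. Therefore, for every $\theta>0$,

$$\sum_{L:\,\theta_L\le\theta}L\le24a\Psi(\theta)/q.$$

Multiply by $\theta^{-2}$ and integrate. By (9), $\sum_LL/\theta_L\le48aR/q$. It follows that

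$$\sum_L\frac{a\kappa_LL^2}D=\sum_L\Big(\frac L{\theta_L}\Big)^2\le\Big(\frac{48aR}q\Big)^2.$$

So the number of points in the marked segments is at most

$$\sum_L2qL\,\kappa_L\,\ell_L\le CqR\sum_La\kappa_LL^2\le Ca^2R^3D/q.$$

*Step 4: conclusion.* Take the union of $(Z')^*$, $H$ and the marked segments for all directions and all $L$. By the stopping rule, this set is $q$-admissible. With (10), we get

$$q\,\zeta(q)\le\tfrac12\,Kq\,\zeta(Kq)+Ca^2R^3\qquad(q\ge R).$$

Since $\zeta(q)=0$ for $q\ge NR$, the supremum of $q\zeta(q)$ over $q\ge R$ is finite. The last inequality then bounds it by $2Ca^2R^3$. ■

### 6.2 Proof of Theorem 1

We have to bound $R\sqrt a$ from below. As $R\sqrt a\ge1$, we may assume $N$ large. By Lemma 9 and (10), there are a number $q_0=Ca^2R^3\ge1$ and a $q_0$-admissible set $Z$ with $|Z^*|\le D/4$. Put $\pi_k=\pi(S_k\setminus Z)$.

**Proof of (i).** For $x\ge0$, the sum of $\min(\ell,x^2/\ell)$ over all powers of two $\ell$ is at most $4x$. Summing (12) over the powers of two in $[1,N/16]$ gives

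$$cD\ln N\le\sum_k\pi_k. \tag{14}$$

By (7) and (13), the right-hand side is at most $\sum_iDL_i^{-2}q_0L_i\le q_0RD$. Hence $a^2R^4\ge c\ln N$.

**Proof of (ii).** The Loomis–Whitney inequality [11] states that, for a finite $S\subset\mathbb Z^d$, the number $|S|^{d-1}$ is at most the product of the cardinalities of the projections of $S$ onto the $d$ coordinate hyperplanes. For $d\ge3$ it gives $|S|\le\lambda(S)^{3/2}$. We use it to improve the bound (7) on $|\Pi_i|$.

Fix a constant $C_2\ge1$ such that $P^X(\operatorname{Support}(b_z))\le C_2/D$ for all $z$. Consider a class with $L_i\le N^{3/4}$ and put $q=(2C_2)^{-2/3}L_i^{1/3}$, so that $qL_i<N$. Lemma 9 provides a $q$-admissible set $Z_i$ with $|Z_i|\le Cq_0DL_i^{-1/3}$. Let $U$ be the union of the supports of the $b_z$, $z\in Z_i$.

Let $k\in\Pi_i$. Outside $U$, the function $\varphi_k$ is carried by the supports of the $b_z$ with $z\in S_k\setminus Z_i$. By (7),

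$$\int_{U^c}\varphi_k^2\,dP^X\le\frac{C_2|S_k\setminus Z_i|}{L_i^2}\le\frac{C_2(qL_i)^{3/2}}{L_i^2}=\frac12.$$

Consequently,

$$|\Pi_i|\le2\int_U\sum_{k\in\Pi_i}\varphi_k^2\,dP^X\le\frac{2C_2|Z_i|}{L_i^2}\le Cq_0DL_i^{-7/3}.$$

For the classes with $L_i>N^{3/4}$, (7) gives $|\Pi_i|\le DN^{-3/4}L_i^{-1}$.

Insert these bounds in (12), applied with the set $Z$. For the first kind of class use $\min(\ell,\pi_k^2/\ell)\le(q_0L_i)^{4/3}\ell^{-1/3}$, and for the second use the bound $\ell$. We obtain

$$1\le Cq_0^{7/3}R\,\ell^{-1/3}+CR\,\ell N^{-3/4}.$$

The choice $\ell=\lceil N^{9/16}\rceil$ yields

$$cN^{3/16}\le a^{14/3}R^8\le(R\sqrt a)^{28/3}.$$

Thus $R\sqrt a\ge cN^{9/448}\ge cN^{1/50}$.

**Proof of (iii).** Let $d=2$ and let $\bar S_k$ be the smallest rectangle of $\Gamma$ containing $S_k$. A box containing the support of $\varphi_k$ contains the interior of the support of each $b_z$, $z\in\bar S_k$. So, under the definition of $\Lambda_\square$, inequality (8) holds for the rectangles $\bar S_k$.

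Fix an integer $\ell$ with $\nu\le\ell\le N/7$ and put $\theta=\ell/\sqrt a$. We claim that

$$\Psi(\theta)\ge c\,\ell/a. \tag{15}$$

Take $\lfloor N/(7\ell)\rfloor$ consecutive intervals $J_u$ of length $7\ell$. Divide each square $J_u\times J_{u'}$ into $7\times7$ cells of side $\ell$, and call the central $5\times5$ cells *inner*. No coordinate of a point of an inner cell belongs to $\Delta=\bigcup_u\partial J_u$.

Say that $k$ *exits horizontally* from an inner cell if $S_k$ meets the first column of the cell and has a point with first coordinate in $\Delta$. Vertical exits are defined symmetrically. Call $k\in\Pi_i$ *fine* if $L_i\le\theta$. An inner cell is *poor* in a direction if at most $\ell/2$ fine indices exit from it in that direction.

*Case 1: every square contains a cell that is poor in some direction.* We may assume that at least half of the squares contain a horizontally poor cell. Select one such cell in each of them, and let $E$ be the union of the first columns of the selected cells. Then $|E|\ge cD/\ell$.

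By Lemma 7, at least $|E|$ indices exit horizontally from the selected cells. At most $|E|/2$ of them are fine. Hence $\sum_{L_i>\theta}DL_i^{-2}\ge cD/\ell$, which gives (15).

*Case 2: some square contains no poor cell.* From each of its inner cells, more than $\ell/4$ fine rectangles $\bar S_k$ extend beyond the inner cells towards the same side, left or right. Each of them contains a full row of every inner cell lying on that side in the same row of cells.

Call a cell *horizontally crossed* if more than $\ell/4$ fine rectangles each contain a full row of it. Among any three inner cells of a row, the middle one causes one of the other two to be horizontally crossed. So at most 10 inner cells are not horizontally crossed. Likewise at most 10 are not vertically crossed. One of the 25 inner cells is therefore crossed in both directions.

In that cell, every horizontally crossing rectangle meets every vertically crossing one. Among all these fine rectangles, choose one with the smallest $L_i$. It meets more than $\ell/4$ of them, and by (8) at most $a$ in each class. There are thus more than $\ell/(4a)$ classes with $L_i\le\theta$, which again gives (15).

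By (15) and monotonicity, the part of the integral (9) over $[\theta,2\theta]$ is at least $c/\sqrt a$. Summing over the powers of two $\ell\in[\nu,N/7]$ gives $R\sqrt a\ge c\ln N$. ■

**Non-product designs.** The product form of $P^X$ was used only in Lemma 7, which asserts that certain minors of $G^{-1}$ do not vanish. For the density $1-t+tf$, these minors are rational functions of $t$. A minor that is nonzero at $t=0$ vanishes for finitely many $t$. There are countably many minors as $N$ varies, and the extension stated after Theorem 1 follows.

### 6.3 Proof of Theorem 2

Let $m\ge0$ be such that $2\nu2^m\le D<4\nu2^m$. Divide $b_1,\dots,b_D$ into $2^m$ consecutive *groups*, each with between $2\nu$ and $4\nu$ elements.

**Lemma 10** *Under (**Aloc**), $M$ has an orthonormal basis whose elements are assigned a level $j\in\{0,\dots,m\}$ and a position $t\in\{1,\dots,2^{m-j}\}$, with the following properties.*

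- *Each pair $(j,t)$ receives between $\nu$ and $4\nu$ elements.*
- *These elements involve only groups whose number is within $5\cdot2^j$ of $2^jt$.*
- *Their sup-norms are at most $C\sqrt D\,2^{-j/2}$.*

**Proof.** A *block* is a row vector of $\nu$ functions. For row vectors $f,g$ of functions, $\langle f,g\rangle$ denotes the matrix of inner products. A *chain* is a linearly independent sequence of blocks $(\tilde v_t)$ such that $\langle\tilde v_t,\tilde v_{t'}\rangle=0$ for $|t-t'|\ge2$. Its *normalization* is the chain $v_t=\tilde v_t\langle\tilde v_t,\tilde v_t\rangle^{-1/2}$.

The odd blocks of a normalized chain form an orthonormal family $v_{\rm o}$, and the even blocks an orthonormal family $v_{\rm e}$. If the Gram matrix of $(\tilde v_t)$ has condition number at most $\chi$, then in operator norm

$$\|\langle v_{\rm o},v_{\rm e}\rangle\|\le\frac{\chi-1}{\chi+1}. \tag{16}$$

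This is Wielandt's inequality. To check it, take unit vectors $f,g$ in the spans of $v_{\rm o}$ and $v_{\rm e}$. The coefficient vectors of $f+g$ and $f-g$ on $(\tilde v_t)$ have the same Euclidean norm, so $1+\langle f,g\rangle\le\chi(1-\langle f,g\rangle)$.

*Initialization.* Let $u_t$ be the block of the last $\nu$ functions of group $t$. Let $g_t$ be an orthonormal basis of the span of the other functions of that group. Distinct families $g_t$ have disjoint supports, and so do distinct blocks $u_t$. Among the $g_{t'}$, the block $u_t$ overlaps only $g_t$ and $g_{t+1}$. Here and below, terms with an index out of range are omitted.

Subtract from $u_t$ its projection onto the span of $g_t,g_{t+1}$. The resulting blocks form a chain orthogonal to all the $g_{t'}$. Its Gram matrix is a Schur complement of the original one, so its eigenvalues lie in $[\gamma^{-1},\gamma]$. Let $v^0$ be its normalization. The block $v_t^0$ involves only groups $t$ and $t+1$. By (**Aloc**), the functions in $v_t^0$ and $g_t$ are bounded by $C\sqrt D$.

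Take a block $\bar g_t$ of $\nu$ functions from each $g_t$. The remaining functions of $g_t$ enter the basis at level $0$ and position $t$. Apply the discrete Haar transform to $\bar g_1,\dots,\bar g_{2^m}$. This produces the block $2^{-m/2}\sum_t\bar g_t$ and, for $1\le j\le m$ and $1\le t\le2^{m-j}$, the blocks

$$h_t^j=2^{-j/2}\sum_{2^j(t-1)<t'\le2^jt}\pm\bar g_{t'},$$

with the sign $+$ on the first half of the range and $-$ on the second. These functions are orthonormal. Since the $\bar g_t$ have disjoint supports, $|h_t^j(x)|\le H_j:=C\sqrt D\,2^{-j/2}$, where $|\cdot|$ is the Euclidean norm.

*Induction.* Let $j<m$. Suppose that $v^j$ is a normalized chain of $2^{m-j}$ blocks, lying in the span of $v^0,h^1,\dots,h^j$. It is then orthogonal to $h=h^{j+1}$. Let $v_{\rm o},v_{\rm e}$ be its odd and even parts, and put

$$F=\langle v_{\rm o},v_{\rm e}\rangle,\qquad w=v_{\rm e}+(h-v_{\rm o})F,\qquad\tilde v=h-wF^\top.$$

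A direct computation gives

$$\langle w,w\rangle=I,\qquad\langle v_{\rm o},w\rangle=\langle v_{\rm o},\tilde v\rangle=\langle w,\tilde v\rangle=0,\qquad\langle\tilde v,\tilde v\rangle=I-FF^\top.$$

We have $\eta_j:=\|F\|<1$ by linear independence. The block $F_{t,t'}=\langle v^j_{2t-1},v^j_{2t'}\rangle$ vanishes unless $t'\in\{t-1,t\}$. Hence $FF^\top$ is block tridiagonal and $\tilde v$ is a chain. Let $v^{j+1}$ be its normalization. By counting dimensions, $(v_{\rm o},w,v^{j+1})$ spans the same space as $(v^j,h^{j+1})$.

The blocks $v^j_{2t-1}$ and $w_t$ enter the basis at level $j$, in positions $2t-1$ and $2t$. At the end, $v_1^m$ and $2^{-m/2}\sum_t\bar g_t$ enter at level $m$. This gives an orthonormal basis of $M$ with the first property.

*Supports.* The block $w_t$ is a combination of $v^j_{2t-1},v^j_{2t},v^j_{2t+1},h_t,h_{t+1}$, and $\tilde v_t$ is a combination of $h_t,w_{t-1},w_t$. Suppose that each $v_t^j$ involves only groups within $4\cdot2^j$ of $2^jt$, as is the case for $j=0$. Then $w_t$ involves only groups within $5\cdot2^j$ of $2^{j+1}t$, and $v_t^{j+1}$ only groups within $7\cdot2^j\le4\cdot2^{j+1}$ of it. The second property follows by induction.

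*Sup-norms.* By (16),

$$\eta_0\le\bar\eta:=\frac{\gamma^2-1}{\gamma^2+1},\qquad\eta_{j+1}\le\frac{\eta_j^2}{2-\eta_j^2}\le\eta_j^2.$$

Thus $\eta_j\le\bar\eta^{\,2^j}$. Put $V_j=\max_t\sup_x|v_t^j(x)|$. Each block row and block column of $F$ has at most two nonzero blocks, so

$$|w_t|\le3V_j+2H_{j+1},\qquad V_{j+1}\le(1-\bar\eta^2)^{-1/2}\,(5H_{j+1}+6\eta_jV_j).$$

The numbers $\xi_j=2^{j/2}V_j/\sqrt D$ therefore satisfy $\xi_0\le C$ and $\xi_{j+1}\le C+C\bar\eta^{\,2^j}\xi_j$. The coefficient of $\xi_j$ is at most $1/2$ beyond an index depending only on $\nu$ and $\gamma$. Hence $(\xi_j)$ is bounded, which gives the third property. ■

To prove Theorem 2, take the levels as classes, in decreasing order of $j$, and give level $j$ the weight $D2^{-j}$. Then $p=m+1\le\log_2D$ and $A_p=D$, and (1) holds because the series is geometric.

Functions of two non-adjacent groups have disjoint supports. By Lemma 10, the support of an element of level $j$ therefore meets the supports of at most $C(2^{j-j'}\vee1)$ elements of level $j'$. This is (3). The case $j'=j$, together with the bound on the sup-norms, gives (4). ■

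### 6.4 Proof of Theorem 3

Apply Lemma 10 in each coordinate, with the corresponding marginal law and the same groups. Each univariate basis $(\psi)$ satisfies

$$\sum_{\psi\text{ of level }j}|\psi|\le C\sqrt N\,2^{-j/2},\qquad\sum_\psi|\psi|\le C\sqrt N. \tag{17}$$

The tensor products form an orthonormal basis of $M$. By (17), it is localized with constant $C$.

Consider a product whose factors have levels and positions $(j_e,t_e)$, $1\le e\le d$. Give it the label

$$Q=\big(j;\lceil2^{j_1-j}t_1\rceil,\dots,\lceil2^{j_d-j}t_d\rceil\big),\qquad j=\max_ej_e.$$

At least one factor has level $j$. Each other factor can be chosen in at least $2^j$ and at most $C2^j$ ways. So the number $n_Q$ of products with label $Q$ satisfies

$$2^{j(d-1)}\le n_Q\le C2^{j(d-1)}.$$

By (17), the sum of the absolute values of these products is at most $C\sqrt D\,2^{-j/2}$.

Transform them by an orthogonal $n_Q\times n_Q$ matrix with entries at most $\sqrt{2/n_Q}$ in absolute value, for instance the discrete Hartley matrix. This gives a new orthonormal basis of $M$, in which the functions with a label of level $j$ are bounded by $C\sqrt D\,2^{-jd/2}$.

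If $Q=(j;\tau_1,\dots,\tau_d)$, these functions involve in coordinate $e$ only groups within $6\cdot2^j$ of $2^j\tau_e$. Attach to $Q$ the smallest box containing the supports of the corresponding B-splines. A box of level $j$ meets at most $C(2^{(j-j')d}\vee1)$ boxes of level $j'$.

Let the class $(j,\alpha)$ consist of the $\alpha$-th function of each label of level $j$ with $n_Q\ge\alpha$. Give it the weight

$$A_{j,\alpha}=\frac{D\,2^{-jd}}{R_0},\qquad R_0=\sum_{j=0}^m2^{j(d/2-1)}.$$

Then (3) holds for the boxes with $A_c\le C$, and (4) holds with $r=C\sqrt{R_0}$. There are at most $C2^{j(d-1)}$ classes at level $j$, so

$$\sum_{j,\alpha}\sqrt{A_{j,\alpha}}\le C\sqrt{R_0D},$$

which is (1). Hence $\Lambda_\square(M)\le CR_0$. Since $2^m\le N$, the number $R_0$ is bounded if $d=1$, at most $C\ln D$ if $d=2$, and at most $CN^{d/2-1}=CD^{1/2-1/d}$ if $d\ge3$. ■
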